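# Worst-Case Constrained Cramér–Rao Bound on Robust Principal Component Analysis With Random Singular Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Cramér–Rao bound (CRB) for robust principal component analysis, and for matrix completion and correction, depends on which entries are corrupted. Tang and Nehorai evaluated it up to constant factors for randomly placed corruptions. We find its asymptotic value when the corruptions are placed by an adversary who knows the matrix and the observed set. We assume white Gaussian noise, an $n\times p$ matrix of rank $r$ with independent uniformly random singular subspaces, and $m=\kappa\max\{n,p\}(r+\log(n+p))$ uniformly sampled entries. The adversary corrupts at most $\alpha m/n$ entries per row and $\alpha m/p$ per column, and $\kappa$ exceeds a constant depending on $\alpha$. For $0<\alpha<1/2$, with high probability the worst-case CRB equals the CRB for a random fraction $\alpha$ of corruptions, up to a factor $1+O_\alpha(1/r+\kappa^{-1/2})$. For the low-rank component the order $1/r$ is sharp. For $\alpha>1/2$ the worst-case CRB is infinite with high probability. The main step is a dimension-free lower bound on the Fisher information that holds simultaneously for all supports whose clean entries form an expanding graph.**

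***Index Terms*—Adversarial corruption, constrained Cramér–Rao bound, graph expansion, matrix completion and correction, mean-square error, robust principal component analysis.**

## I. Introduction

Robust principal component analysis (RPCA) separates a low-rank matrix $L$ from a sparse matrix $S$ of gross errors [1], [2]. With missing entries and noise, it becomes the matrix completion and correction (MCC) model

$$Y_{ij}=L_{ij}+S_{ij}+W_{ij},\qquad (i,j)\in\Omega. \tag{1}$$

Here $L\in\mathbb R^{n\times p}$ has rank $r$, the set $\Omega$ has $m$ elements, the support $\mathcal S\subset\Omega$ of $S$ has $s$ elements, and the $W_{ij}$ are independent $\mathcal N(0,\sigma^2)$. RPCA is the case $m=np$.

Tang and Nehorai [3] derived the constrained Cramér–Rao bound (CRB) [4] on the mean-square error (MSE) of locally unbiased estimators in this model. Let $N=(n+p)r-r^2$. For incoherent $L$, random $\Omega$ and $\mathcal S$, and $m-s$ of order at least $N\log^4N$, their Theorem 3 gives upper and lower bounds of the form

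$$\mathrm{CRB}_0(s)\stackrel{\rm def}{=}\left\{s-N+\frac{mN}{m-s}+\frac{npN}{m-s}\right\}\sigma^2, \tag{2}$$

with the two fractions multiplied by constants between $1/3$ and $3$. For random supports, these constants can be brought close to one with the tangent-space isometry of Candès and Recht [5]. For arbitrary supports, the standard recovery theory allows only a fraction of order $1/r$ of each row and column to be corrupted [1], [6], [7].

We evaluate the CRB when $\mathcal S$ is chosen after $L$ and $\Omega$ are revealed. We assume that the singular subspaces of $L$ and the set $\Omega$ are uniformly random, as in the experiments of [3]. We also assume that $m$ is at least a large multiple of $\max\{n,p\}(r+\log(n+p))$, which allows the rank to be a small constant fraction of $\min\{n,p\}$.

Under these assumptions, suppose that the adversary may corrupt a fixed fraction $\alpha<1/2$ of each row and column. We show that the worst-case CRB is asymptotic to $\mathrm{CRB}_0(\alpha m)$ as the rank and the oversampling ratio grow. To first order, adversarial corruptions then cost no more than random ones. The threshold $1/2$ is sharp, and the conclusion is false if $L$ is only assumed incoherent.

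Section II states the assumptions. Section III evaluates the CRB simultaneously for all supports with an expanding complement. Section IV determines the worst case and compares it with earlier work. Section V concludes, and the proofs are in the appendices.

## II. Model Assumptions and the Constrained Cramér–Rao Bound

Throughout, $L=U\Lambda V^T$, where $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{p\times r}$ have independent $\mathcal N(0,1)$ entries and $\Lambda$ is any invertible matrix. The singular subspaces therefore follow the random orthogonal model of [5], and the singular values are unrestricted. The set $\Omega$ is a uniformly random $m$-subset of $[n]\times[p]$, independent of $(U,V)$. The support $\mathcal S\subset\Omega$ may depend on both $L$ and $\Omega$. Put

$$\mathcal E=\Omega\setminus\mathcal S,\qquad q=\frac m{np},\qquad \kappa=\frac{m}{\max\{n,p\}\,(r+\log(n+p))}.$$

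We call the entries of $\mathcal E$ *clean*.

Let the columns of $Q\in\mathbb R^{np\times N}$ be an orthonormal basis of the tangent space

$$T=\{XV^T+UX'^T:\ X\in\mathbb R^{n\times r},\ X'\in\mathbb R^{p\times r}\}.$$

For a set $\mathcal F$ of entries, let $\mathcal P_{\mathcal F}$ be the coordinate projection and let $G_{\mathcal F}=Q^T\mathcal P_{\mathcal F}Q$. By [3, Corollary 1], the MSE of every locally unbiased estimator of $(L,S)$ is at least

$$\mathrm{CRB}=\left\{s-N+\operatorname{tr}G_{\mathcal E}^{-1}+\operatorname{tr}\left(G_{\mathcal E}^{-1}G_\Omega\right)\right\}\sigma^2. \tag{3}$$

The part of (3) that bounds the MSE for $L$ is $\mathrm{CRB}_L=\sigma^2\operatorname{tr}G_{\mathcal E}^{-1}$. Both quantities are defined to be infinite when $G_{\mathcal E}$ is singular.

We view a set of entries as a bipartite graph whose vertices are the $n+p$ *lines*, that is, the rows and the columns. For a line $a$ we use the following notation.

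- Its weight $\mu_a$ is $1/n$ for a row and $1/p$ for a column. For a set of lines, $\mu(\mathcal W)=\sum_{a\in\mathcal W}\mu_a$.
- Its expected number of observations is $D_a=m\mu_a$.
- Its neighborhoods in $\Omega$ and in $\mathcal E$ are $\Omega_a$ and $\mathcal E_a$.
- Its factor $g_a\in\mathbb R^r$ is the corresponding row $u_i$ of $U$ or $v_j$ of $V$. For a set $B$ of lines, $\Sigma(B)=\sum_{b\in B}g_bg_b^T$.

*Definition 1:* The set $\mathcal E$ is *$h$-expanding* if every set $\mathcal W$ of lines with $\mu(\mathcal W)\le1$ is joined to its complement by at least $hm\mu(\mathcal W)$ edges of $\mathcal E$. The support $\mathcal S$ is *$\alpha$-spread* if it has at most $\alpha D_a$ entries in each line $a$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts, as in $C_h$ and $O_h$, list the only parameters on which a constant depends.

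## III. The Constrained Cramér–Rao Bound for Adversarial Supports

The first theorem bounds the Fisher information from below. One event serves all supports.

*Theorem 1:* For every $h\in(0,1)$ there are $\kappa_h,c_h>0$ with the following property. In the model of Section II, if $\kappa\ge\kappa_h$, then with probability at least $1-(n+p)^{-10}$,

$$G_{\mathcal E}\succeq c_h\,q\,I_N\qquad\text{for every }h\text{-expanding }\mathcal E\subset\Omega. \tag{4}$$

There are exponentially many sets $\mathcal E$, and the proof in Appendix B does not take a union bound of (4) over them. It shows that a tangent matrix that nearly vanishes on a positive fraction of $\Omega$ has a representation $XV^T+UX'^T$ in which a positive fraction of the rows of $X'$ is small. Expansion then spreads this smallness to all of $X$ and $X'$.

To state the value of the bound, put

$$A_a=\frac{\Sigma(\mathcal E_a)}{D_a},\qquad t_a=\frac{|\mathcal E_a|}{D_a},\qquad \bar t=\frac{m-s}{m},\qquad \nu^2=\sum_a\mu_a(t_a-\bar t)^2.$$

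Thus $\nu$ measures how unevenly the clean entries are distributed over the lines.

*Theorem 2:* In the model of Section II, let $\kappa\ge\kappa_h$. With probability at least $1-(n+p)^{-10}$, every support $\mathcal S\subset\Omega$ for which $\mathcal E$ is $h$-expanding satisfies $\nu\le3$ and

$$\mathrm{CRB}=(s-N)\sigma^2+\left(1+q+O_h(q\kappa^{-1/2})\right)\mathrm{CRB}_L, \tag{5}$$

$$\mathrm{CRB}_L=\left(1+O_h(\kappa^{-1/2})\right)\frac{\sigma^2}{q}\sum_a\operatorname{tr}A_a^{-1}, \tag{6}$$

$$\mathrm{CRB}_L=\left(1+O_h\Big(\kappa^{-1/2}+\frac1r+\frac{\nu}{\sqrt r}\Big)\right)\sigma^2r\left(\sum_{i=1}^n\frac{p}{|\mathcal E_i|}+\sum_{j=1}^p\frac{n}{|\mathcal E_j|}\right). \tag{7}$$

By (6), at every rank the problem decouples into $n+p$ linear regressions, one for each line. By (7), at large rank the CRB depends on $\mathcal S$ only through its row and column counts.

For random supports we obtain the following sharp form of [3, Theorem 3] in our model.

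*Corollary 1:* In the model of Section II, let $\mathcal S$ be a uniformly random $s$-subset of $\Omega$, independent of $(U,V)$. If $\kappa'=\kappa(m-s)/m\ge C$, then

$$\mathrm{CRB}=\left(1+O(\kappa'^{-1/2})\right)\mathrm{CRB}_0(s)$$

with probability at least $1-2(n+p)^{-10}$.

Theorem 2 and Corollary 1 are proved in Appendix C.

## IV. Worst-Case Analysis of the Constrained Cramér–Rao Bound

We now maximize over all $\alpha$-spread supports $\mathcal S\subset\Omega$. The proof is in Appendix D.

*Theorem 3:* Fix $\alpha\in(0,1)$ with $\alpha\ne1/2$. In the model of Section II, if $\kappa\ge\kappa_\alpha$, the following holds with probability at least $1-(n+p)^{-10}$.

1) If $\alpha<1/2$, then

$$\max_{\mathcal S}\mathrm{CRB}=\left(1+O_\alpha\big(r^{-1}+\kappa^{-1/2}\big)\right)\mathrm{CRB}_0(\alpha m). \tag{8}$$

Moreover,

$$\max_{\mathcal S}\mathrm{CRB}_L=(1+\vartheta)\frac{npN\sigma^2}{(1-\alpha)m},\qquad \frac{c\alpha^2}{r}-\frac{C_\alpha}{\sqrt\kappa}\le\vartheta\le\frac{C_\alpha}{r}+\frac{C_\alpha}{\sqrt\kappa}. \tag{9}$$

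2) If $\alpha>1/2$, then $\max_{\mathcal S}\mathrm{CRB}=\infty$.

For square matrices, the order $n(r+\log n)$ of the sample size cannot be lowered. A finite CRB requires $m\ge N$, and it requires an observation in every line, which takes order $n\log n$ random samples.

Incoherence cannot replace the assumption on $L$. Let $n=p$ and $r$ be powers of two, and let $H_k$ be a Hadamard matrix of order $k$ whose first column is $\mathbf 1$. Take both singular subspaces to be spanned by the columns $H_r\otimes\mathbf 1_{n/r}$ of $H_r\otimes H_{n/r}$. The incoherence assumption of [3] then holds with its best possible constant. However, $T$ contains a nonzero matrix supported on $n/r$ entries of one column. Even with full observation, a $(1/r)$-spread support therefore makes the CRB infinite.

We next compare with earlier work.

*Random supports.* Theorem 2 of [3] fixes $\mathcal S$ before the other observations are drawn. It assumes that $G_{\mathcal S^c}$ is invertible and leaves $\operatorname{tr}G_{\mathcal S^c}^{-1}$ unevaluated. In our model, Theorems 1 and 2 with $m=np$ supply both the invertibility and the value whenever $\mathcal S^c$ is expanding. Chen, Fan, Ma, and Yan [8] obtained the sharp error constant for matrix completion without outliers. Both [5] and [8] use the independence of the clean entries from $L$. Corollary 1 is close to what those methods give. The new content here is the uniformity over supports in Theorems 1–3.

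*Arbitrary supports.* The guarantees in [1], [6], [7] cover all incoherent matrices and come with algorithms, but the allowed corruption fraction decays at least like $1/r$. Klopp, Lounici, and Tsybakov [9] obtained minimax rates, up to logarithmic factors, for matrices with bounded entries. These results do not determine the CRB.

*Generic matrices.* For generic $L$, invertibility of $G_{\mathcal E}$ is a rigidity property of the graph $\mathcal E$. It holds when the vertex connectivity is at least $Cr^3$ [10]. See [11] for the related bar-and-joint rigidity of expanders. Such statements do not bound the eigenvalues at a random $L$. Theorem 1 can also be viewed as a Euclidean relative of the product expansion of random tensor codes [12].

## V. Conclusion

For matrices with random singular subspaces and sufficient random sampling, we evaluated the constrained CRB simultaneously over all corruption patterns that leave an expanding graph. Below the threshold of one half per line, the worst placement increases the bound for $L$ by a relative amount of order $1/r$, up to an error $O_\alpha(\kappa^{-1/2})$. Our constants deteriorate rapidly as $\alpha\to1/2$, and the case $\alpha=1/2$ is not treated. We make no claim that an efficient estimator attains the bound without knowing the support.

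## Appendix A
## Preliminary Estimates

Besides Bernstein's inequality, we use the following standard facts. For F1–F3 see [13].

- **F1.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$. The singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+z$ of $\sqrt k$, except with probability $2e^{-z^2/2}$.
- **F2** (Vapnik–Chervonenkis). For $k$ i.i.d. points in $\mathbb R^d$, consider the largest difference between the empirical and true probabilities of a slab $\{w:|x^Tw|\le t\}$. Its mean is at most $C\sqrt{d/k}$, and it exceeds its mean by $z/\sqrt k$ with probability at most $e^{-2z^2}$.
- **F3.** A $d\times d$ matrix with independent centered entries bounded by $b$ has expected operator norm at most $Cb\sqrt d$.
- **F4** (Maurey [14]). Let $\xi$ be standard Gaussian, let $f$ be bounded and continuous, and put $f^\flat(x)=\inf_v\{f(x+v)+\|v\|^2/4\}$. Then $\mathbb Ee^{f^\flat(\xi)}\,\mathbb Ee^{-f(\xi)}\le1$.

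Put $\ell=\log(n+p)$ and $\varepsilon=C_0\kappa^{-1/2}$, where $C_0$ is a large absolute constant. Note that

$$n,\ p,\ D_a\ \ge\ \kappa(r+\ell).$$

We always take $\kappa$ large enough for $\varepsilon$ to be below any required constant depending on $h$ or $\alpha$.

In the proofs, each entry belongs to $\Omega$ independently with probability $q$. An event is *likely* if it fails with probability at most $(n+p)^{-13}$. Since $m$ is a mode of $|\Omega|$, conditioning on $|\Omega|=m$ multiplies failure probabilities by at most $np+1\le(n+p)^2$. We use fewer than ten likely events, so the stated probabilities follow.

*Lemma 1:* It is likely that the following hold for all lines $a$, all $B\subset\Omega_a$, all $t\in[\varepsilon,1]$, all row sets $I$, and all column sets $J$.

(a) $\big||\Omega_a|-D_a\big|\le\varepsilon D_a$ and $\|\Sigma(\Omega_a)-D_aI_r\|\le\varepsilon D_a$.

(b) If $|B|\ge tD_a$, then $\Sigma(B)\succeq t^3D_aI_r/128$. If $|B|\le tD_a$, then $\Sigma(B)\preceq C\sqrt t\,D_aI_r$.

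(c) $\|\Sigma(B)-|B|I_r\|_F\le C(1+\varepsilon\sqrt r)D_a$.

(d) $\big||\Omega\cap(I\times J)|-m\mu(I)\mu(J)\big|\le\varepsilon m\mu(I\cup J)$.

(e) $\sum_a\mu_a(\|g_a\|-\sqrt r)^2\le C$.

Parts (a) and (b) also hold with $(\Omega_a,D_a)$ replaced by $([n],n)$ or $([p],p)$.

*Proof:* Bernstein's inequality gives the degree bound. Conditionally on $\Omega$, F1 with $z=C\sqrt\ell$ gives the rest of (a).

For the lower bound in (b) we use the standard small-ball argument. By F2, for all unit $x$ and all $t\ge\varepsilon$, the fraction of $b\in\Omega_a$ with $|x^Tg_b|\le t/8$ is at most $t/8+C\kappa^{-1/2}\le t/4$. Since $|\Omega_a|\le2D_a$, at least $tD_a/2$ elements of $B$ have $|x^Tg_b|>t/8$.

For the upper bound in (b), apply F1 to every $k$-subset of $\Omega_a$, with $z^2=2k\log(2eD_a/k)+C\ell$. A union bound gives

$$\|\Sigma(B)\|\le C\big(k\log(2eD_a/k)+r+\ell\big),\qquad k=|B|,$$

which is at most $C\sqrt t\,D_a$ when $k\le tD_a$.

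For (c), let $k=|B|\ge1$ and $f=\|\Sigma(B)^{1/2}-\sqrt kI_r\|_F$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $f$ is 1-Lipschitz in $(g_b)_{b\in B}$. Also,

$$\mathbb Ef^2\le k^{-1}\mathbb E\|\Sigma(B)-kI_r\|_F^2=r(r+1).$$

By F1 and a union bound over at most $4^{D_a}$ subsets, $f\le2r+C\sqrt{D_a}$ for all $B$. Now use $\|\Sigma(B)-kI_r\|_F\le C\sqrt{D_a}\,f$ and $r/D_a\le\varepsilon^2$.

For (d), there are at most $(n+p)^k$ pairs with $|I|+|J|=k$. Bernstein's inequality bounds all their deviations by $C(\sqrt{m\mu(I)\mu(J)k\ell}+k\ell)$, and $k\ell\le m\mu(I\cup J)/\kappa$.

For (e), the function $(\sum_j(\|v_j\|-\sqrt r)^2)^{1/2}$ is 1-Lipschitz and has second moment at most $2p$. Apply F1, and argue in the same way for the rows. The last assertion of the lemma is the case $q=1$. ∎

## Appendix B
## Proof of Theorem 1

We need three lemmas. The first replaces the rows $u_i$ by a fresh standard Gaussian vector $\xi$, even after they are multiplied by a matrix that depends on them. Uniform approximation of one-dimensional marginals is studied in [15]. Here the matrix has $dr$ parameters, yet $O(d)$ samples must suffice.

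*Lemma 2:* For every $\gamma>0$ there is $C_\gamma$ with the following property. Let $r\le d$ and $n\ge C_\gamma d$, and let $\phi:\mathbb R^d\to\mathbb R$ be a fixed bounded 1-Lipschitz function. With probability at least $1-C_\gamma e^{-n/C_\gamma}$,

$$\Big|\frac1n\sum_{i=1}^n\phi(\Theta u_i)-\mathbb E\phi(\Theta\xi)\Big|\le\gamma\qquad\text{for all }\Theta\in\mathbb R^{d\times r}\text{ with }\|\Theta\|_F\le1.$$

*Proof:* By appending independent Gaussian coordinates to the $u_i$, we may assume $r=d$. By F1 we may assume $\|U\|\le2\sqrt n$. Let $\rho>0$ be small.

*Step 1: Rounding.* Write a singular value decomposition $\Theta=\sum_{l=1}^d\lambda_l\mathbf a_l\mathbf b_l^T$ with $\lambda_1\ge\lambda_2\ge\cdots$. Round each $\lambda_l$ down to a multiple $\hat\lambda_l$ of $\rho/\sqrt d$.

By unbiased random rounding and F3, there is a matrix $[\tilde{\mathbf a}_1,\dots,\tilde{\mathbf a}_d]$ with entries in $(\rho/\sqrt d)\mathbb Z$ that is within $C\rho$ of $[\mathbf a_1,\dots,\mathbf a_d]$ in operator norm. Apply Gram–Schmidt to its columns to obtain $\hat{\mathbf a}_l$. The number $\hat{\mathbf a}_l^T\tilde{\mathbf a}_l$ is the distance from $\tilde{\mathbf a}_l$ to the span of the earlier columns. It is at least the least singular value, which is at least $1-C\rho$. Hence $\|\hat{\mathbf a}_l-\mathbf a_l\|\le C\sqrt\rho$. Construct $\hat{\mathbf b}_l$ in the same way.

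The matrix $\hat\Theta=\sum_l\hat\lambda_l\hat{\mathbf a}_l\hat{\mathbf b}_l^T$ satisfies $\|\hat\Theta\|_F\le1$ and $\|\hat\Theta-\Theta\|_F\le C\sqrt\rho$. Replacing $\Theta$ by $\hat\Theta$ changes both terms in the lemma by at most $C\sqrt\rho$.

A ball of radius 2 contains at most $(C/\rho)^d$ lattice points. Therefore, for every $k$, the first $k$ triples $(\hat\lambda_l,\hat{\mathbf a}_l,\hat{\mathbf b}_l)$ take at most $(C/\rho)^{3kd}$ values. We now treat only rounded matrices and drop the hats.

*Step 2: One dyadic block.* For $0\le k\le k_*=\lfloor\log_2d\rfloor$, let $\Theta_k$ be the sum of the terms with $2^k\le l<2^{k+1}$. Define $\Theta_{<k}$, $\Theta_{\le k}$, and $\Theta_{>k}$ by summing blocks, and put $\bar\lambda_k=\|\Theta_k\|$. Since the $\lambda_l$ are nonincreasing,

$$\sum_k2^k\bar\lambda_k^2\le2. \tag{10}$$

For $-1\le k\le k_*$, let $\mathcal H_k$ be the orthogonal complement of $\{\mathbf a_l:l<2^{k+1}\}$, and put

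$$\phi_k(z)=\inf_{e\in\mathcal H_k}\{\phi(z+e)+\|e\|^2/\rho\}.$$

These functions are bounded and 1-Lipschitz, with $\phi_{k_*}=\phi$ and $\phi_{-1}\ge\phi-\rho/4$. The range of $\Theta_k$ lies in $\mathcal H_{k-1}$ and is orthogonal to $\mathcal H_k$. Hence

$$\phi_{k-1}(z)\le\phi_k(z+\Theta_kv)+\bar\lambda_k^2\|v\|^2/\rho\qquad\text{for all }z,v. \tag{11}$$

Define

$$\Delta_k(w)=\frac1n\sum_i\Big[\mathbb E_\xi\,\phi_{k-1}(\Theta_{<k}u_i+\Theta_k\xi+w)-\phi_k(\Theta_{\le k}u_i+w)\Big].$$

This function depends on $\Theta$ only through the triples with $l<2^{k+1}$. Fix these triples and $w$.

If $\bar\lambda_k=0$, then $\Delta_k(w)\le0$ by (11). Otherwise put $\tau=\rho/(4\bar\lambda_k^2)$ and apply F4 to $f(x)=\tau\phi_k(z+\Theta_kx)$. By (11), $f^\flat(x)\ge\tau\phi_{k-1}(z+\Theta_kx)$. Jensen's inequality then gives, for every $z$,

$$\mathbb E\exp\Big(\tau\big[\mathbb E_\xi\phi_{k-1}(z+\Theta_k\xi)-\phi_k(z+\Theta_ku_i)\big]\Big)\le1.$$

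The vectors $\Theta_ku_i$ and $\Theta_{<k}u_i$ are independent, because the $\mathbf b_l$ are orthonormal. Conditioning on the vectors $\Theta_{<k}u_i$ and applying Markov's inequality, we obtain

$$\mathbb P\{\Delta_k(w)>4\rho2^k\bar\lambda_k^2\}\le e^{-\rho^22^kn}. \tag{12}$$

*Step 3: Summing the blocks.* Let $w$ range over a $\rho2^{-k}$-net of the ball of radius $2^k/\rho$. There are at most $(C/\rho)^{8\cdot2^kd}$ choices of $w$ and the triples. If $n\ge16\rho^{-2}d\log(C/\rho)$, then none of the events in (12) occurs, except with probability $\sum_ke^{-\rho^22^kn/2}$.

The function $\Delta_k$ is 2-Lipschitz. It is also at most 3 everywhere, because $\phi_{k-1}\le\phi_k$ and $\|U\|\le2\sqrt n$. The vector $\Theta_{>k}\xi$ leaves the ball with probability at most $\rho^24^{-k}$. Thus

$$\mathbb E_\xi\Delta_k(\Theta_{>k}\xi)\le4\rho2^k\bar\lambda_k^2+2\rho2^{-k}+3\rho^24^{-k}.$$

Since $\Theta_k\xi$ and $\Theta_{>k}\xi$ are independent, the left sides telescope to

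$$\mathbb E\phi_{-1}(\Theta\xi)-\frac1n\sum_i\phi(\Theta u_i).$$

By (10), the right sides sum to at most $C\rho$. Apply the same argument to $-\phi$, and choose $\rho$ small in terms of $\gamma$. ∎

For $\delta>0$ and vectors $y_1,\dots,y_p\in\mathbb R^r$, define

$$\psi(z)=\Big(1-\frac{|z|}{\delta}\Big)_+,\qquad \Phi(u)=\sup_{x\in\mathbb R^r}\frac1p\sum_j\psi(u^Ty_j+x^Tv_j).$$

Thus $\Phi(u)$ measures the fraction of columns on which $u^Ty_j$ is nearly linear in $v_j$. The next lemma produces one set of columns that serves all directions $u$.

*Lemma 3:* For all $\beta,\zeta\in(0,1)$ there is $\delta>0$ with the following property. Suppose that the conclusions of Lemma 1 hold with $\varepsilon\le\beta^3/4$. If $p^{-1}\sum_j\|y_j\|^2\le1$ and $\mathbb E\Phi(\xi)\ge2\beta$, then there are a column set $J$ and a matrix $M\in\mathbb R^{r\times r}$ such that

$$\mu(J)\ge\beta,\qquad \frac1p\sum_{j\in J}\|y_j-Mv_j\|^2\le\zeta. \tag{13}$$

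*Proof:* For $\mu(J)\ge\beta$, let $M_J$ minimize the sum in (13), and put

$$K_J=\frac1p\sum_{j\in J}(y_j-M_Jv_j)(y_j-M_Jv_j)^T.$$

By linearity of least squares,

$$u^TK_Ju=\min_x\frac1p\sum_{j\in J}(u^Ty_j+x^Tv_j)^2. \tag{14}$$

Suppose, for a contradiction, that $\operatorname{tr}K_J>\zeta$ for all such $J$.

The set $\mathcal A=\{\Phi>\beta\}$ has Gaussian measure at least $\beta$. For $u\in\mathcal A$, let $x(u)$ be the first vector, in a fixed enumeration of $\mathbb Q^r$, for which the average defining $\Phi(u)$ exceeds $\beta$. Then

$$J(u)=\{j:|u^Ty_j+x(u)^Tv_j|<\delta\}$$

has $\mu(J(u))\ge\beta$. Call a pair $(u,u')$ *bad* if

$$u\in\mathcal A,\qquad u'^TK_{J(u)}u'\ge\frac\zeta2,\qquad \frac1p\sum_j\big[(u^Ty_j)^2+(u'^Ty_j)^2\big]\le\frac{48}\beta.$$

For $K\succeq0$ we have $\mathbb E(\xi^TK\xi)^2\le3(\operatorname{tr}K)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P\{\xi^TK\xi\ge\frac12\operatorname{tr}K\}\ge1/12$. Together with Markov's inequality for the third condition, this shows that an independent Gaussian pair $(\xi,\xi')$ is bad with probability at least $\beta/12-\beta/24=\beta/24$.

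Fix an integer $H\ge48/\beta^4$ and put $u_\theta=\xi\cos\theta+\xi'\sin\theta$. Let $\mathcal T$ be the set of grid angles $\theta\in\{0,\pi/H,\dots,(H-1)\pi/H\}$ for which $(u_\theta,u_{\theta+\pi/2})$ is bad. By rotation invariance, we can fix $(\xi,\xi')$ with $|\mathcal T|\ge\beta H/24$. The third condition does not depend on $\theta$, so it holds for all $\theta$. Write $J_\theta=J(u_\theta)$ for $\theta\in\mathcal T$.

By Jensen's inequality, the average of $\mu(J_{\theta_1}\cap J_{\theta_2}\cap J_\theta)$ over $\mathcal T^3$ is at least $\beta^3$. The terms with $\theta_1=\theta_2$ contribute at most $1/|\mathcal T|\le\beta^3/2$. Hence there are $\theta_1\ne\theta_2$ in $\mathcal T$ and a set $\mathcal T'\subset\mathcal T$ with

$$|\mathcal T'|\ge\frac{\beta^4H}{96},\qquad \mu(J_{\theta_1}\cap J_{\theta_2}\cap J_\theta)\ge\frac{\beta^3}4\quad(\theta\in\mathcal T').$$

Interpolate between the two angles by setting

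$$\hat x_\theta=\frac{\sin(\theta_2-\theta)\,x(u_{\theta_1})+\sin(\theta-\theta_1)\,x(u_{\theta_2})}{\sin(\theta_2-\theta_1)},\qquad z_j(\theta)=u_\theta^Ty_j+\hat x_\theta^Tv_j.$$

Each $z_j$ is a sinusoid in $\theta$. Let $\rho_j$ be its amplitude. Since $|\sin(\theta_2-\theta_1)|\ge2/H$,

$$|z_j(\theta)|\le H\delta\qquad\text{for all }\theta\text{ and all }j\in J_{\theta_1}\cap J_{\theta_2}. \tag{15}$$

Assume $H\delta\le1$. Then (15), the third condition of badness, and Lemma 1(b) give $\|\hat x_\theta\|\le C_\beta$ for all $\theta$. By Lemma 1(a),

$$\frac1p\sum_{j=1}^p\rho_j^2\le C_\beta. \tag{16}$$

For $\theta\in\mathcal T'$, we have $|(\hat x_\theta-x(u_\theta))^Tv_j|\le2H\delta$ on the triple intersection. Lemma 1(b) gives $\|\hat x_\theta-x(u_\theta)\|\le C_\beta H\delta$, and therefore

$$\frac1p\sum_{j\in J_\theta}z_j(\theta)^2\le C_\beta H^2\delta^2. \tag{17}$$

For each $j$, at most one grid angle is at distance less than $\pi/(2H)$ from a zero of $z_j$. At every other grid angle, $\rho_j\le H|z_j(\theta)|$. Use (14) with $u=u_{\theta+\pi/2}$ and $x=\hat x_{\theta+\pi/2}$, followed by (16) and (17):

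$$|\mathcal T'|\frac\zeta2\le\sum_{\theta\in\mathcal T'}\frac1p\sum_{j\in J_\theta}\rho_j^2\le C_\beta+|\mathcal T'|\,C_\beta H^4\delta^2.$$

This is false if we first choose $H$ large and then $\delta$ small, both in terms of $\beta$ and $\zeta$ only. ∎

We represent a tangent matrix by a family $\mathbf x=(x_a)$ of vectors in $\mathbb R^r$, one for each line. We write $x_i$ for the vector of row $i$ and $y_j$ for that of column $j$. Put

$$Z_{ij}=x_i^Tv_j+u_i^Ty_j,\qquad \|\mathbf x\|_{\mathcal W}^2=\sum_{a\in\mathcal W}\mu_a\|x_a\|^2,\qquad R=\frac1m\sum_{(i,j)\in\mathcal E}Z_{ij}^2.$$

Let $\|\mathbf x\|$ denote the norm over all lines. By Lemma 1(a),

$$\frac1m\sum_{(i,j)\in\Omega}Z_{ij}^2\le4\|\mathbf x\|^2,\qquad \frac{\|Z\|_F^2}{np}\le4\|\mathbf x\|^2. \tag{18}$$

*Lemma 4:* Fix $h,\zeta\in(0,1)$, put $\beta=h/8$, and take $\delta$ from Lemma 3. If $\kappa\ge C_{h,\zeta}$, the following is likely. Whenever $\mathcal E\subset\Omega$, $|\mathcal E|\ge hm$, $\|\mathbf x\|\le1$, and $R\le h^2\delta^2/32$, there are $J$ and $M$ satisfying (13).

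*Proof:* We work on the event of Lemma 1. Since $|\mathcal E|\le2m$, the Cauchy–Schwarz inequality gives

$$\frac1m\sum_{(i,j)\in\Omega}\psi(Z_{ij})\ge h-\frac{\sqrt{2R}}\delta\ge6\beta.$$

We first pass from $\Omega$ to all entries. For fixed $U,V,\mathbf x$, the left side has mean $(np)^{-1}\sum_{i,j}\psi(Z_{ij})$. It deviates from this mean by more than $\beta/2$ with probability at most $2e^{-c\beta^2m}$. By (18), the deviation is $(5/\delta)$-Lipschitz in $\mathbf x$. The unit ball has a $(\beta\delta/10)$-net with at most $(30/(\beta\delta))^{(n+p)r}$ points, and $m\ge\kappa(n+p)(r+\ell)/2$. It is therefore likely that the deviation is at most $\beta$ on the whole ball. In that case,

$$\frac1n\sum_i\Phi(u_i)\ge\frac1{np}\sum_{i,j}\psi(Z_{ij})\ge5\beta. \tag{19}$$

We next pass from the $u_i$ to $\xi$. Condition on $V$ and let $d=\lceil Cr/\beta^2\rceil$. For $\omega=(j_1,\dots,j_d)\in[p]^d$, put

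$$\phi_\omega(z)=\sup_x\frac1d\sum_{k=1}^d\psi\big(2\sqrt d\,z_k+x^Tv_{j_k}\big).$$

This function is $(2/\delta)$-Lipschitz and does not depend on $U$ or $\mathbf x$. Apply Lemma 2 to each $\delta\phi_\omega/2$, and then apply Markov's inequality to the fraction of $\omega$ for which it fails. It is likely that at least three quarters of all $\omega$ satisfy

$$\sup_{\|\Theta\|_F\le1}\Big|\frac1n\sum_i\phi_\omega(\Theta u_i)-\mathbb E\phi_\omega(\Theta\xi)\Big|\le\beta. \tag{20}$$

Given $\mathbf x$, let $\Theta_\omega$ have rows $y_{j_k}^T/(2\sqrt d)$, and draw $\omega$ uniformly. Then $\mathbb E_\omega\|\Theta_\omega\|_F^2\le1/4$. Moreover, $\psi(z)=\delta^{-1}\int_0^\delta\mathbf 1\{|z|\le t\}\,dt$. Hence F2, applied to the points $(y_{j_k},v_{j_k})\in\mathbb R^{2r}$, gives

$$\mathbb E_\omega\sup_u|\Phi(u)-\phi_\omega(\Theta_\omega u)|\le\beta/4.$$

Consequently some $\omega$ satisfies (20), has $\|\Theta_\omega\|_F\le1$, and makes the last supremum at most $\beta$, since each requirement fails for at most a quarter of all $\omega$. With (19), this yields $\mathbb E\Phi(\xi)\ge2\beta$. Lemma 3 now applies. ∎

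*Proof of Theorem 1:* Work on the event of Lemma 1, and let $\mathcal E$ be $h$-expanding. Taking $\mathcal W$ in Definition 1 to be one line, or all rows, gives $|\mathcal E_a|\ge hD_a$ and $|\mathcal E|\ge hm$. For every edge with endpoints $a$ and $b$,

$$(x_a^Tg_b)^2\le2Z_{ab}^2+2(x_b^Tg_a)^2. \tag{21}$$

*Step 1: Small sets of lines.* We claim that there is $\eta\in(0,h/8]$, depending only on $h$, such that every $\mathbf x$ satisfies

$$\|\mathbf x\|_{\mathcal W}^2\le C_hR+\tfrac12\|\mathbf x\|^2\qquad\text{whenever }\mu(\mathcal W)\le\eta. \tag{22}$$

Assume $\varepsilon\le\eta$. Take any collection of clean edges that meet $\mathcal W$, and let $I\cup J$ be its set of endpoints. The collection lies in $((I\cap\mathcal W)\times J)\cup(I\times(J\cap\mathcal W))$. By Lemma 1(d), its size is at most

$$(\eta+2\varepsilon)m\mu(I\cup J)\le\sum_{a\in I\cup J}3\eta D_a.$$

By Hall's marriage theorem, each clean edge meeting $\mathcal W$ can be assigned to one of its endpoints so that every line $b$ receives at most $\lceil3\eta D_b\rceil\le4\eta D_b$ edges. This is the classical orientation argument of Hakimi [16].

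Each $a\in\mathcal W$ then has at least $hD_a/2$ clean edges assigned to their other endpoint. Sum (21) over all assigned edges, with $b$ the receiving endpoint, and use both parts of Lemma 1(b):

$$ch^3\|\mathbf x\|_{\mathcal W}^2\le2R+C\sqrt\eta\,\|\mathbf x\|^2.$$

This proves (22) for small $\eta$.

*Step 2: Growth.* Put $t=h\eta/4$ and assume $\varepsilon\le t$. Suppose that $\mu(\mathcal W)\ge\eta$ and $\mu(\mathcal W^c)>\eta$. Let $\mathcal W'$ consist of the lines $a\notin\mathcal W$ with at least $tD_a$ clean neighbors in $\mathcal W$.

The number of clean edges leaving $\mathcal W$ is at least $4tm$ and at most $2tm+2m\mu(\mathcal W')$. Hence $\mu(\mathcal W')\ge t$. Sum (21) over the clean edges with $a\in\mathcal W'$ and $b\in\mathcal W$. Lemma 1(a) and (b) give

$$ct^3\|\mathbf x\|_{\mathcal W'}^2\le2R+4\|\mathbf x\|_{\mathcal W}^2.$$

Replace $\mathcal W$ by $\mathcal W\cup\mathcal W'$ and repeat. After at most $2/t$ steps the complement has weight at most $\eta$, and (22) applies to it. Thus there is $C_h^*\ge1$ such that every $\mathbf x$ satisfies

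$$\|\mathbf x\|^2\le C_h^*\big(R+\|\mathbf x\|_{\mathcal W}^2\big)\qquad\text{whenever }\mu(\mathcal W)\ge h/8. \tag{23}$$

*Step 3: Conclusion.* Put $\zeta=1/(2C_h^*)$, and work also on the event of Lemma 4. Let $0\ne Z\in T$. Choose a representation $\mathbf x$ of $Z$ with the least norm, and scale so that $\|\mathbf x\|=1$.

If $R\le h^2\delta^2/32$, Lemma 4 gives $J$ and $M$. The family $\mathbf x'$ defined by

$$x_i'=x_i+M^Tu_i,\qquad y_j'=y_j-Mv_j$$

represents the same $Z$ and has $\|\mathbf x'\|_J^2\le\zeta$. By minimality and (23),

$$1\le\|\mathbf x'\|^2\le C_h^*R+\tfrac12,$$

so $R\ge\zeta$. In all cases, therefore, $R\ge4c_h$, where $4c_h=\min\{\zeta,h^2\delta^2/32\}$. By (18),

$$\sum_{(i,j)\in\mathcal E}Z_{ij}^2=mR\ge c_hq\|Z\|_F^2,$$

which is (4). ∎

## Appendix C
## Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Work on the events of Lemma 1 and Theorem 1. Then $t_a,\bar t\in[h,2]$, so $\nu\le3$. Also, $ch^3I_r\preceq A_a\preceq2I_r$. Put $N'=(n+p)r$, and note that $r^2\le N'/\kappa$.

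*Step 1: Block-diagonal approximation.* Let $U_0=U(U^TU)^{-1/2}$ and $V_0=V(V^TV)^{-1/2}$, with rows $\bar u_i$ and $\bar v_j$. Let $\mathcal J$ be the $np\times N'$ matrix of the map $(X,X')\mapsto XV_0^T+U_0X'^T$. Its range is $T$, and $\mathcal J\mathcal J^T$ is the map $Z\mapsto ZV_0V_0^T+U_0U_0^TZ$. Its nonzero singular values therefore equal 1, except for $r^2$ of them that equal $\sqrt2$.

Consequently $\mathcal J=QO(I+\Pi)$, where $OO^T=I_N$ and $\Pi$ is $\sqrt2-1$ times an orthogonal projection of rank $r^2$.

For $\mathcal F\subset\Omega$, let $\mathcal D_{\mathcal F}$ be the block-diagonal part of $\mathcal J^T\mathcal P_{\mathcal F}\mathcal J$, with one $r\times r$ block for each line. The block of row $i$ is $\sum_{j:(i,j)\in\mathcal F}\bar v_j\bar v_j^T$, and the column blocks are analogous. Lemma 1(a) gives

$$\|\mathcal D_\Omega-qI\|\le C\varepsilon q,\qquad \|G_{\mathcal F}\|\le\|\mathcal J^T\mathcal P_{\mathcal F}\mathcal J\|\le2\|\mathcal D_\Omega\|\le Cq.$$

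The off-diagonal blocks have total squared Frobenius norm

$$2\sum_{(i,j)\in\mathcal F}\|\bar u_i\|^2\|\bar v_j\|^2\le Cqr\sum_i\|\bar u_i\|^2=Cqr^2.$$

Removing the two factors $I+\Pi$ changes $\mathcal J^T\mathcal P_{\mathcal F}\mathcal J$ by at most $Cqr$ in Frobenius norm. Since $r\le\varepsilon^2q(n+p)$, we obtain

$$\|O^TG_{\mathcal F}O-\mathcal D_{\mathcal F}\|_F\le Cr\sqrt q\le C\varepsilon q\sqrt{N'}. \tag{24}$$

*Step 2: Proof of (5).* Taking $\mathcal F=\Omega$ in (24) gives

$$\|G_\Omega-qI_N\|_F\le C\varepsilon q\sqrt{N'}. \tag{25}$$

The eigenvalues of $G_{\mathcal E}$ lie in $[c_hq,Cq]$. By the Cauchy–Schwarz inequality,

$$\big|\operatorname{tr}\big(G_{\mathcal E}^{-1}(G_\Omega-qI_N)\big)\big|\le C_h\varepsilon N\le C_h\varepsilon q\operatorname{tr}G_{\mathcal E}^{-1}.$$

Substituting into (3) proves (5).

*Step 3: Proof of (6).* After decreasing $c_h$, the eigenvalues of $\mathcal D_{\mathcal E}$ also lie in $[c_hq,Cq]$. The spectrum of $O^TG_{\mathcal E}O$ consists of that of $G_{\mathcal E}$ and $r^2$ zeros. By the Hoffman–Wielandt inequality, (24) bounds the Euclidean distance between the two ordered spectra. Applying the $(c_hq)^{-2}$-Lipschitz function $\lambda\mapsto1/\max\{\lambda,c_hq\}$ gives

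$$\Big|\operatorname{tr}G_{\mathcal E}^{-1}+\frac{r^2}{c_hq}-\operatorname{tr}\mathcal D_{\mathcal E}^{-1}\Big|\le\frac{C_h\varepsilon N'}q.$$

Finally, Lemma 1(a), applied to $U^TU$ and $V^TV$, gives

$$\operatorname{tr}\mathcal D_{\mathcal E}^{-1}=(1+O(\varepsilon))\,q^{-1}\sum_a\operatorname{tr}A_a^{-1}\ge cN'/q.$$

This proves (6).

*Step 4: Proof of (7).* Put $\Xi_a=A_a-t_aI_r$. By Lemma 1(c), $\|\Xi_a\|_F\le C(1+\varepsilon\sqrt r)$. We have the identity

$$\operatorname{tr}A_a^{-1}=\frac r{t_a}-\frac{\operatorname{tr}\Xi_a}{t_a^2}+\frac{\operatorname{tr}(\Xi_a^2A_a^{-1})}{t_a^2}.$$

The last term is $O_h(1+\varepsilon^2r)$. Since $|\operatorname{tr}\Xi_a|\le C(\sqrt r+\varepsilon r)$, replacing $t_a^{-2}$ by $\bar t^{-2}$ in the middle term changes its average over the rows by $O_h(\nu\sqrt r+\varepsilon r)$.

Counting the clean entries by columns gives

$$\frac1n\sum_i\operatorname{tr}\Xi_i=\frac{\bar t}p\sum_j(\|v_j\|^2-r)+\frac1p\sum_j(t_j-\bar t)(\|v_j\|^2-r).$$

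The first term is $O(\varepsilon r)$ by Lemma 1(a). In the second, write $\|v_j\|^2-r=2\sqrt r\,e_j+e_j^2$ with $e_j=\|v_j\|-\sqrt r$. Lemma 1(e) bounds that term by $C(\nu\sqrt r+1)$. The same argument applies to the columns, so

$$\frac1{N'}\sum_a\operatorname{tr}A_a^{-1}=\frac1{n+p}\sum_a\frac1{t_a}+O_h\Big(\varepsilon+\frac1r+\frac\nu{\sqrt r}\Big). \tag{26}$$

Since $qt_i=|\mathcal E_i|/p$ and $qt_j=|\mathcal E_j|/n$, equations (6) and (26) give (7). ∎

We record that spread supports leave expanding graphs. Let $\mathcal W=I\cup J$ have weight $w\le1$. By Lemma 1(a) and (d), the number of observed edges leaving $\mathcal W$ is

$$\sum_{a\in\mathcal W}|\Omega_a|-2|\Omega\cap(I\times J)|\ge m\big(w-2\mu(I)\mu(J)-3\varepsilon w\big)\ge\big(\tfrac12-3\varepsilon\big)mw.$$

An $\alpha$-spread support removes at most $\alpha mw$ of them. Hence, for $0\le\alpha<1/2$ and $\kappa\ge\kappa_\alpha$,

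$$\mathcal S\text{ is }\alpha\text{-spread}\quad\Longrightarrow\quad\mathcal E\text{ is }\tfrac{1-2\alpha}4\text{-expanding}. \tag{27}$$

*Proof of Corollary 1:* The set $\mathcal E$ is a uniformly random $(m-s)$-subset of the entries. Put $q'=(m-s)/(np)$. Apply the preceding results with $\mathcal E$ as the observed set and with no corruptions. By (27), (4), (6), and Lemma 1(a),

$$G_{\mathcal E}\succeq cq'I_N,\qquad \operatorname{tr}G_{\mathcal E}^{-1}=(1+O(\kappa'^{-1/2}))N/q'.$$

Together with (25) for $\Omega$, this gives $\operatorname{tr}(G_{\mathcal E}^{-1}G_\Omega)=(1+O(\kappa'^{-1/2}))qN/q'$. Substitute into (3) and use $\mathrm{CRB}_0(s)\ge\sigma^2N/q'$. ∎

## Appendix D
## Proof of Theorem 3

*Upper bound.* Let $\alpha<1/2$. By (27), Theorem 2 applies to all $\alpha$-spread supports. For such a support, $t_0\le t_a\le2$, where $t_0=1-\alpha-\varepsilon$. Put $\tau=\bar t-t_0\ge0$. The average of $t_a$ is $\bar t$ both over the rows and over the columns. Hence

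$$\nu^2\le\sum_a\mu_a(t_a-t_0)^2\le4\tau.$$

Also, $1/t_a\le1/t_0-(t_a-t_0)/2$. By (6) and (26),

$$\frac{q\,\mathrm{CRB}_L}{\sigma^2N'}\le\frac1{t_0}-\frac\tau2+C_\alpha\Big(\varepsilon+\frac1r+\sqrt{\frac\tau r}\Big)\le\frac1{1-\alpha}+C_\alpha'\Big(\varepsilon+\frac1r\Big).$$

The last step uses $C_\alpha\sqrt{\tau/r}\le\tau/2+C_\alpha^2/(2r)$. Since $N=(1-O(1/\kappa))N'$, this is the upper bound in (9).

*A family of supports.* Let $\chi_a=1$ if the first coordinate of $g_a$ exceeds the median of $|\mathcal N(0,1)|$ in absolute value, and let $\chi_a=-1$ otherwise. These are independent uniform signs, and $c_0=\mathbb E[\chi_ag_{a,1}^2]$ is an absolute constant in $(0,1)$.

For $\alpha'\in(0,1/2]$, corrupt each observed entry with $\chi_i=\chi_j$ independently with probability $2\alpha'$. Conditionally on $g_a$, the entries of line $a$ contribute independent, identically distributed terms to its number of corruptions and to $A_a$. By Bernstein's inequality and a union bound, it is likely that

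- every line $a$ has between $(\alpha'-\varepsilon)D_a$ and $(\alpha'+\varepsilon)D_a$ corruptions;
- each sign occurs on a fraction $1/2+O(\varepsilon)$ of the rows and of the columns;
- for all $a$ and $k$,

$$(A_a)_{kk}=1-\alpha'-\alpha'c_0\chi_a\mathbf 1\{k=1\}+O(\varepsilon).$$

For the last item, each summand of $D_a(A_a)_{kk}$ has $l$th moment at most $q\,2^l\,l!$, so the deviation of the sum is $O(\sqrt{D_a\ell}+\ell)$. In particular, it is likely that a support with these three properties exists.

*Lower bound.* For $\alpha<1/2$, take $\alpha'=\alpha-\varepsilon$. The support is $\alpha$-spread and has $s\ge(\alpha-2\varepsilon)m$. Since $\operatorname{tr}A^{-1}\ge\sum_k1/A_{kk}$ for $A\succ0$,

$$\begin{aligned}\frac1{N'}\sum_a\operatorname{tr}A_a^{-1}&\ge\frac{r-1}{r(1-\alpha)}+\frac1{2r}\Big(\frac1{1-\alpha-\alpha c_0}+\frac1{1-\alpha+\alpha c_0}\Big)-C\varepsilon\\&\ge\frac1{1-\alpha}\Big(1+\frac{c_0^2\alpha^2}r\Big)-C\varepsilon.\end{aligned}$$

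By (6), this is the lower bound in (9).

To obtain (8), insert these estimates into (5). Every $\alpha$-spread support has $s\le\alpha m$, and the support just constructed has $s\ge(\alpha-2\varepsilon)m$. The resulting errors have the stated relative size, because

$$\mathrm{CRB}_0(\alpha m)\ge\Big\{\alpha m+\frac{npN}{(1-\alpha)m}\Big\}\sigma^2.$$

*Singularity.* For $\alpha>1/2$, take $\alpha'=1/2$. The support is $\alpha$-spread once $\varepsilon\le\alpha-1/2$, and every clean entry has $\chi_i=-\chi_j$. The matrix

$$Z_{ij}=(\chi_i+\chi_j)\,u_i^Tv_j$$

lies in $T$, because it is represented by $x_a=\chi_ag_a$. It vanishes on $\mathcal E$. It is almost surely nonzero, because both signs occur among the rows and among the columns. Hence $G_{\mathcal E}$ is singular. ∎
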